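\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MDJR}{\texttt{MDJR}\xspace}
\newcommand{\MDEJR}{\texttt{MDEJR}\xspace}
\newcommand{\GAP}{\textup{Gap-CSP}}

\title{The Approximation Threshold for the Degree of\\ (Extended) Justified Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of justified representation (JR) of a committee is the smallest number of represented voters in a cohesive group, and the degree of extended justified representation (EJR) is defined likewise. Tao, Zhang, and Zhou introduced the problems \MDJR and \MDEJR of maximizing these degrees. For $n$ voters, $m$ candidates, and $k$ seats, they obtained the approximation ratios $1/k$ and $1/(k+1)$, respectively, as well as $1/\lceil n/k\rceil$. They also proved that the ratios $(1/k)^{1-\epsilon}$ and $(k/n)^{1-\epsilon}$ are NP-hard to achieve.

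We determine the approximability of both problems, including the leading constant. For every fixed $\epsilon\in(0,1)$, it is NP-hard to achieve the ratio $(1+\epsilon)/k$, or any ratio larger than $k/n$. On the algorithmic side, we achieve $1/(k-1+\epsilon)$ in polynomial time for both problems when $k\ge2$. Under the Exponential Time Hypothesis we also bound the lower-order term: for $0<\epsilon<1/2$, no algorithm achieves $1/(k-k^{1/2+\epsilon})$ for all large $k$, even in time $f(k)\cdot\mathrm{poly}(m,n)$ for a computable function $f$.
\end{abstract}

\section{Introduction}
In approval-based committee voting, each voter $i$ from a set $N$ of $n$ voters approves a subset $A_i$ of a set $C$ of $m$ candidates. Given the profile $\mathbf A=(A_i)_{i\in N}$ and a positive integer $k\le m$, a voting rule selects a \emph{committee}, that is, a set of $k$ candidates. A basic fairness requirement is that the committee should not ignore a large group of voters who agree with each other.

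For $\ell\in[k]=\{1,\dots,k\}$, a group $V\subseteq N$ is \emph{$\ell$-cohesive} if it has at least $\ell n/k$ members and at least $\ell$ candidates are approved by all of them.

\begin{definition}[JR and EJR \cite{ABC17}]
A committee $W$ provides \emph{justified representation} (JR) if every $1$-cohesive group has a member $i$ with $|A_i\cap W|\ge1$. It provides \emph{extended justified representation} (EJR) if, for each $\ell\in[k]$, every $\ell$-cohesive group has a member $i$ with $|A_i\cap W|\ge\ell$.
\end{definition}

Both axioms are content with one represented voter per group. Tao, Zhang, and Zhou~\cite{TZZ} proposed to make this number as large as possible. They showed that a greedy rule represents at least $n/k^2$ members of every $1$-cohesive group. Since such a group may have only $\lceil n/k\rceil$ members, the rule is a $1/k$-approximation. The bound $n/k^2$ cannot be raised.

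\begin{example}\label{eg:star}
Let $k\ge2$. There are $k+1$ candidates, and each has $k-1$ voters who approve only that candidate. One more voter approves all candidates. Then $n=k^2$, so the $k$ supporters of any candidate form a $1$-cohesive group. Every committee omits a candidate and represents just one of its supporters. If each voter is replaced by $t$ copies, this number becomes $t=n/k^2$.
\end{example}

The example says nothing about approximation, because its optimum is small as well. One could hope that an efficient algorithm does much better than $n/k^2$ whenever some committee represents everybody. We show that, unless $\mathrm P=\mathrm{NP}$, the ratio $1/k$ cannot be improved by any constant factor, even under this promise.

\subsection{The Optimization Problems}
The following notions are due to Tao et al.~\cite{TZZ}. Like them, we assume that every instance has a $1$-cohesive group.

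\begin{definition}[JR degree and EJR degree]
The \emph{JR degree} of a committee $W$ is the minimum of $|\{i\in V:|A_i\cap W|\ge1\}|$ over all $1$-cohesive groups $V$. Its \emph{EJR degree} is the minimum of $|\{i\in V:|A_i\cap W|\ge\ell\}|$ over all $\ell\in[k]$ and all $\ell$-cohesive groups $V$.
\end{definition}

\begin{definition}[\MDJR and \MDEJR]
Given $(N,C,\mathbf A,k)$, the problem \MDJR asks for a committee of maximum JR degree, and \MDEJR asks for one of maximum EJR degree. We write $c_{\max}$ for the optimum. An algorithm has \emph{ratio} $\rho$ if it always returns a committee of degree at least $\rho\cdot c_{\max}$.
\end{definition}

\paragraph{Comparing the two degrees.}
The EJR degree of a committee is at most its JR degree, which is at most $\lceil n/k\rceil$. If there is no $2$-cohesive group, then there is no $\ell$-cohesive group for any $\ell\ge2$, and the two degrees coincide. All our hard instances are of this kind.

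\subsection{Our Technical Contributions}
To our knowledge, the best previous bounds for \MDJR and \MDEJR are those of~\cite{TZZ}. They leave open whether ratios such as $2/k$ or $(\log k)/k$ can be achieved in polynomial time. They also do not exclude a constant ratio in time $f(k)\cdot\mathrm{poly}(m,n)$. We prove the following for every sufficiently small fixed $\epsilon>0$; see also Table~\ref{tab:results}.

\begin{itemize}
\item Our main result is that it is NP-hard to distinguish $c_{\max}=n/k$ from $c_{\max}=1$, even when $(1-\epsilon)k^2\le n\le k^2$ (Theorem~\ref{thm:main}). Hence, for both problems, the ratio $(1+\epsilon)/k$ is NP-hard to achieve, and so is every ratio larger than $k/n$.
\item A committee of EJR degree at least $n/k^2$ can always be found in polynomial time, which matches Example~\ref{eg:star}. For $k\ge2$, both problems have a polynomial-time algorithm with ratio $1/(k-1+\epsilon)$ (Theorem~\ref{thm:alg}).
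\item Under the Exponential Time Hypothesis (ETH), time $f(k)\cdot\mathrm{poly}(m,n)$ does not suffice for the ratio $1/(k-k^{1/2+\epsilon})$ (Theorem~\ref{thm:sqrt}). Under the same hypothesis, the ratio $(1+\epsilon)/k$ needs nearly the running time of exhaustive search (Theorem~\ref{thm:time}).
\item For every fixed integer $q\ge2$, it is NP-hard to distinguish $c_{\max}=q$ from $c_{\max}=1$ when $n=qk$ (Proposition~\ref{prop:constant}). So both problems remain hard when $c_{\max}$ is the only parameter.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
 & Tao et al.~\cite{TZZ} & This paper\\
\midrule
Polynomial-time ratio, \MDJR ($k\ge2$) & $1/k$ & $1/(k-1+\epsilon)$\\
Polynomial-time ratio, \MDEJR ($k\ge2$) & $1/(k+1)$ & $1/(k-1+\epsilon)$\\
NP-hard ratio in terms of $k$ & $(1/k)^{1-\epsilon}$ & $(1+\epsilon)/k$\\
NP-hard ratio in terms of $k/n$ & $(k/n)^{1-\epsilon}$ & any ratio above $k/n$\\
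Impossible in time $f(k)\cdot\mathrm{poly}(m,n)$ & $1$, if $\mathrm{FPT}\ne\mathrm W[2]$ & $1/(k-k^{1/2+\epsilon})$, under ETH\\
\bottomrule
\end{tabular}
\caption{Previous and new bounds. The last three rows apply to both problems.}
\label{tab:results}
\end{table}

The reduction of Tao et al.\ gives each clause of a formula its own group of voters. These voters raise $n$ without bringing seats, and this weakens the gap. To reach the constant $1$ we can afford almost no such voters. We keep their device of a small set of voters shared by many cohesive groups, but we test all constraints on one common pool of voters. Inconsistent choices overlap on the pool and therefore leave parts of it unrepresented. We add enough candidates that these leftovers, wherever they lie, combine with the shared voters into a cohesive group.

\subsection{Further Related Work}
JR and EJR were introduced by Aziz et al.~\cite{ABC17}. Brill and Peters~\cite{BP23} gave the Greedy Justified Candidate Rule (GJCR), which satisfies a strengthening of EJR. Casey and Elkind~\cite{CE25} adapted it to the Droop quota $n/(k+1)$. Their result implies EJR degree at least $n/(k(k+1))$, the bound that Tao et al.\ obtain by local search. Our Algorithm~\ref{alg:gjcr} is GJCR with another threshold, and its analysis refines the payment argument of Brill and Peters. Our Algorithm~\ref{alg:seed} combines the greedy rule of~\cite{ABC17} with partial enumeration, a standard technique for coverage problems~\cite{KMN99}.

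Becker and Frank~\cite{BF25} study the smallest quota for which a given instance admits a JR committee, and show that determining it is NP-complete. Ai and Tao~\cite{AT26} classify the complexity of deciding whether all members of all $\ell$-cohesive groups can have $\ell$ approved winners, individually or on average.

Our reduction uses several classical ideas. Candidates stand for local satisfying assignments, as in the reduction of Feige et al.~\cite{FGLSS96} for clique. Agreement is encoded by complementary sets, as in reductions for set cover~\cite{LY94,Fei98}. Gaps are amplified with expanders, in the spirit of~\cite{AFWZ95}. Our parameterized results start from a theorem of Guruswami, Lin, Ren, Sun, and Wu~\cite{GLRSW}.

\section{Approximability of \MDJR and \MDEJR}
We give the algorithms in Sect.~\ref{sec:alg} and the lower bound in Sect.~\ref{sec:hard}.

Throughout, let $q=\lceil n/k\rceil$. Write $N_c$ for the set of supporters of a candidate $c$, and call $c$ \emph{large} if $|N_c|\ge q$. For $W\subseteq C$, let $N(W)=\bigcup_{c\in W}N_c$ and $u_W(c)=|N_c\setminus N(W)|$. The $1$-cohesive groups are the subsets of size at least $q$ of the sets $N_c$. The worst such subset has exactly $q$ voters and includes as many unrepresented voters as possible. Thus the JR degree of a committee $W$ equals
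\begin{equation}\label{eq:degree}
\max\Big\{0,\ q-\max_{c\text{ large}}u_W(c)\Big\},
\end{equation}
and it can be computed in polynomial time.

\subsection{Approximation Algorithms}\label{sec:alg}
We use one algorithm for instances with a $2$-cohesive group and another for the remaining instances.

\begin{algorithm}[!htb]
\caption{$\delta$-GJCR}\label{alg:gjcr}
\KwIn{An instance $(N,C,\mathbf A,k)$ and a number $0<\delta\le n/k$}
$W\gets\emptyset$\;
\For{$\ell=k,k-1,\dots,1$}{
 \While{some $c\notin W$ has $|N_c|\ge\ell\frac nk$ and $|\{i\in N_c:|A_i\cap W|<\ell\}|>\ell\frac nk-\delta$}{
  $W\gets W\cup\{c\}$\;
 }
}
Add arbitrary candidates to $W$ while $|W|<k$\;
\Return $W$
\end{algorithm}

\begin{proposition}\label{prop:gjcr}
For $\delta=n/k^2$, Algorithm~\ref{alg:gjcr} returns in polynomial time a committee of size $k$ and EJR degree at least $\delta$. If a $2$-cohesive group exists, the same holds for $\delta=n/(k(k-1))$.
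\end{proposition}
\begin{proof}
The running time is clear. A $2$-cohesive group can exist only if $k\ge2$, so $\delta\le n/k$ in both cases.

We first show that the loops select at most $k$ candidates. When $c$ is selected in round $\ell$, charge $1/\ell$ to each supporter of $c$ who approves fewer than $\ell$ previously selected candidates. If a voter's last payment is in round $\ell$, she pays at most $\ell$ times, and each payment is at most $1/\ell$. So the total payment is at most $n$. Every selected candidate collects more than $(\ell n/k-\delta)/\ell\ge n/k-\delta$. The first one collects at least $n/k$, because all its supporters pay. If $k+1$ candidates were selected, they would collect more than
\[
\frac nk+k\Big(\frac nk-\delta\Big)=n+\frac nk-k\delta .
\]
For $\delta=n/k^2$ this is a contradiction.

Now suppose that a $2$-cohesive group exists. Round $2$ cannot end with $|W|\le1$, since one of the group's common candidates would still be eligible. Hence the second selection is made in a round $\ell\ge2$, and all supporters of that candidate pay too. The first $k+1$ candidates would then collect more than
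\[
\frac{2n}k+(k-1)\Big(\frac nk-\delta\Big)=n+\frac nk-(k-1)\delta ,
\]
which is a contradiction for $\delta=n/(k(k-1))$.

Finally, let $W$ be the output and let $V$ be an $\ell$-cohesive group. If all common candidates of $V$ are in $W$, then all $|V|\ge\delta$ members approve at least $\ell$ winners. Otherwise, let $c\notin W$ be a common candidate. It has $|N_c|\ge\ell n/k$ but was not eligible when round $\ell$ ended. So at most $\ell n/k-\delta$ of its supporters approve fewer than $\ell$ winners. As $V\subseteq N_c$ and $|V|\ge\ell n/k$, at least $\delta$ members of $V$ approve $\ell$ or more winners.
\end{proof}

\begin{algorithm}[!htb]
\caption{$s$-Seeded Greedy}\label{alg:seed}
\KwIn{An instance $(N,C,\mathbf A,k)$ and a positive integer $s$}
\ForEach{$S\subseteq C$ with $|S|\le\min\{s,k\}$}{
 $W_S\gets S$\;
 \While{$|W_S|<k$}{
  Add to $W_S$ a large candidate $c\notin W_S$ maximizing $u_{W_S}(c)$, or an arbitrary new candidate if no large one is left\;
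 }
}
\Return a committee $W_S$ of maximum JR degree
\end{algorithm}

\begin{proposition}\label{prop:seed}
Let $\epsilon\in(0,1)$, $s=\lceil3/\epsilon\rceil$, and $k\ge2$. Then Algorithm~\ref{alg:seed} has ratio $1/(k-1+\epsilon)$ for \MDJR.
\end{proposition}
\begin{proof}
If $k\le s$, the algorithm tries every committee, so assume $k>s$. Let $\delta=c_{\max}/(k-1+\epsilon)$. Proposition~\ref{prop:gjcr} gives $c_{\max}\ge1$, so $0<\delta\le q$. Suppose that every $W_S$ has JR degree less than $\delta$.

Fix $S$. By~\eqref{eq:degree}, some large candidate $c'$ has $u_{W_S}(c')>q-\delta\ge0$. This candidate was available in each of the $k-|S|$ greedy steps. So each step selected a large candidate and represented more than $q-\delta$ new voters. Counting the unrepresented supporters of $c'$ as well, we get
\begin{equation}\label{eq:seed}
|N(S)|+(k+1-|S|)(q-\delta)<n\le kq .
\end{equation}

For $S=\emptyset$, the first step represents at least $q$ voters. This run therefore yields $k+1$ large candidates that together have more than $q+k(q-\delta)$ supporters. Since $n\le kq$, it follows that $q<k\delta$. By~\eqref{eq:degree}, an optimal committee $W^\ast$ misses at most $q-c_{\max}$ supporters of each of these candidates. Hence
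\[
|N(W^\ast)|>q+k(q-\delta)-(k+1)(q-c_{\max})=(k+1)c_{\max}-k\delta .
\]
Assign each voter in $N(W^\ast)$ to one member of $W^\ast$ that she approves, and let $S$ consist of the $s$ members with the most assigned voters. Then $|N(S)|\ge\frac sk|N(W^\ast)|$. Substituting into~\eqref{eq:seed} and rearranging gives
\[
s\Big(\frac{k+1}k\,c_{\max}-q\Big)<(k+1)\delta-q .
\]
As $q\ge c_{\max}=(k-1+\epsilon)\delta$, the right-hand side is less than $2\delta$. As $q<k\delta$, the left-hand side exceeds $s(\epsilon-1/k)\delta\ge2\delta$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $\epsilon\in(0,1)$, there is a polynomial-time algorithm that has ratio $1/(k-1+\epsilon)$ for both \MDJR and \MDEJR on all instances with $k\ge2$.
\end{theorem}
\begin{proof}
Test whether a $2$-cohesive group exists by trying all pairs of candidates. If none exists, the two problems coincide and Proposition~\ref{prop:seed} applies, with running time $m^s\cdot\mathrm{poly}(m,n)$. Otherwise, Proposition~\ref{prop:gjcr} gives a committee whose EJR degree $x$ satisfies $(k-1)x\ge n/k$. Since $(k-1)x$ is an integer, $x\ge q/(k-1)$. The JR degree of this committee is at least $x$, and both optima are at most $q$.
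\end{proof}

\subsection{Matching Inapproximability Results}\label{sec:hard}
By Proposition~\ref{prop:gjcr}, degree $2$ can always be achieved when $n>k^2$. Our main theorem shows that slightly below this threshold, finding a committee of degree $2$ is hard even if all voters can be represented.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. Consider instances that have no $2$-cohesive group and in which $n/k\ge2$ is an integer and $(1-\epsilon)k^2\le n\le k^2$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some committee represents every voter, and so has JR degree and EJR degree $n/k$;
\item every committee has JR degree and EJR degree at most $1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ratios}
For every fixed $\epsilon>0$, it is NP-hard to approximate \MDJR or \MDEJR with ratio $(1+\epsilon)/k$, with ratio $(1+\epsilon)/\sqrt n$, or with any ratio larger than $k/n$.
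\end{corollary}

All three bounds are tight. Algorithm~\ref{alg:gjcr} with $\delta=n/k^2$ achieves degree at least $\lceil n/k^2\rceil\ge\max\{1,q/k\}$. Its ratio is thus at least $\max\{1/q,1/k\}\ge1/\lceil\sqrt n\rceil$, and $1/q=k/n$ when $k$ divides $n$.

We prove Theorem~\ref{thm:main} with a construction that will also be used in Sect.~\ref{sec:param}. It starts from the following problem.

\begin{definition}[$\GAP(\gamma,\Delta)$]
An instance $\Phi$ has variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$, and $M$ constraints. Each constraint involves at most two variables and is given by a table. Each variable occurs in at least one and at most $\Delta$ constraints. In a \emph{yes instance}, some assignment satisfies all constraints. In a \emph{no instance}, every assignment violates at least $\gamma M$ constraints.
\end{definition}

\begin{fact}[PCP theorem \cite{AS98,ALMSS98,Din07}]\label{fact:pcp}
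There are constants $\gamma>0$ and $\Delta$ and a fixed alphabet $\Sigma$ for which $\GAP(\gamma,\Delta)$ is NP-hard.
\end{fact}

The bound $\Delta$ comes from Dinur's preprocessing lemma~\cite{Din07}. In polynomial time, it transforms any binary constraint system into one in which each variable occurs a bounded number of times. It keeps the alphabet and preserves satisfiability. The size of the constraint graph grows by at most an absolute constant factor, and the minimum fraction of violated constraints shrinks by at most an absolute constant factor.

Each seat of the committee will correspond to a block of constraints.

\begin{definition}[Block system]\label{def:blocks}
Let $\Phi$ be an instance of $\GAP(\gamma,\Delta)$, and let $a,b,g,k$ be positive integers with $g<k$. A list $B_1,\dots,B_k$ of sets of constraints, called \emph{blocks}, is an \emph{$(a,b,g)$-block system} if
\begin{enumerate}
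\item[(B1)] each constraint lies in at most $a$ blocks, and each block has at most $b$ constraints;
\item[(B2)] for every $I\subseteq[k]$ of size $g$, at most $\gamma M/2$ constraints lie outside $\bigcup_{i\in I}B_i$;
\item[(B3)] the number $r=8\Delta ab$ satisfies $\Delta r\le\gamma M/2$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reduction}
Let $B_1,\dots,B_k$ be an $(a,b,g)$-block system for $\Phi$. Let $r=8\Delta ab$ and $L=2\lceil\log_2|\Sigma|\rceil$, and let $w$ and $t$ be positive integers with
\begin{equation}\label{eq:wt}
rLw\le(k-g)t .
\end{equation}
There is a voting instance with $k$ seats, $n=kq$ voters where $q=rLw+t$, and no $2$-cohesive group, such that
\begin{enumerate}
\item if $\Phi$ is a yes instance, some committee represents every voter;
\item if $\Phi$ is a no instance, every committee has JR degree at most $t$.
\end{enumerate}
It has $(rk|\Sigma|)^{O(r)}$ candidates and can be built in time polynomial in $|\Phi|$, $n$, and $(rk|\Sigma|)^r$.
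\end{proposition}

\begin{proof}
We describe the construction and then treat the two cases.

\paragraph{Encoding the alphabet.}
We need sets $Y_\sigma\subseteq[8L]$, one for each $\sigma\in\Sigma$, with
\begin{equation}\label{eq:code}
|Y_\sigma|=4L\qquad\text{and}\qquad|Y_\sigma\setminus Y_\tau|\ge L\quad\text{for }\sigma\ne\tau .
\end{equation}
Following Gilbert and Varshamov, greedily choose binary words of length $4L$ at pairwise Hamming distance at least $L$. Each chosen word rules out at most $\sum_{j\le L}\binom{4L}j\le(256/27)^L$ words, by the entropy bound. So we find at least $(27/16)^L\ge2^{L/2}\ge|\Sigma|$ words in time $2^{O(L)}$. Replacing each $0$ by $01$ and each $1$ by $10$ gives the indicator vectors of sets that satisfy~\eqref{eq:code}.

\paragraph{Cells and tiles.}
Let $V_i$ be the set of variables occurring in $B_i$, and let $d=2\Delta ab=r/4$. We create a set of \emph{atoms}, partitioned into \emph{cells}. For every $i<j$ and every $x\in V_i\cap V_j$, there is a \emph{shared cell} $K_{x,i,j}$. It is a copy of $[8L]$ and belongs to blocks $i$ and $j$. By (B1), $|V_i|\le2b$, and each variable lies in at most $\Delta a$ of the sets $V_j$. So each block has at most $d$ shared cells. Give each block \emph{private cells} of $4L$ atoms until it has exactly $d$ cells. Counting half of each shared cell for each of its two blocks shows that there are $4Ldk=rLk$ atoms.

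A \emph{tile} is a set of $rL$ atoms whose intersection with each cell has size divisible by $L$.

A \emph{label} of block $i$ is an assignment $\varphi:V_i\to\Sigma$ that satisfies all constraints in $B_i$. For such a label, let $T(i,\varphi)$ consist of
\begin{itemize}
\item all atoms in the private cells of block $i$;
\item the copy of $Y_{\varphi(x)}$ in each cell $K_{x,i,j}$ with $i<j$;
\item the copy of $[8L]\setminus Y_{\varphi(x)}$ in each cell $K_{x,j,i}$ with $j<i$.
\end{itemize}
This set takes $4L$ atoms from each of $d$ cells, so it is a tile.

\paragraph{Voters and candidates.}
Each atom has $w$ voters of its own. There are also $k$ groups $X_1,\dots,X_k$ of $t$ further voters each. Thus $n=k(rLw+t)=kq$. The candidates and their supporters are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Candidate & Supporters\\
\midrule
$c_{i,\varphi}$, for each $i\in[k]$ and each label $\varphi$ of block $i$ & $X_i$ and the voters of $T(i,\varphi)$\\
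$c_T$, for each tile $T$ & $X_1$ and the voters of $T$\\
$c^\ast$ & $X_1\cup\dots\cup X_k$\\
\bottomrule
\end{tabular}
\end{center}
Every candidate other than $c^\ast$ comes with a tile and has exactly $q$ supporters. A $2$-cohesive group would need two candidates with at least $2q$ supporters, so there is none. By~\eqref{eq:wt}, $c^\ast$ has $kt\ge rLw+gt\ge q$ supporters. Hence all candidates are large.

The atoms can be partitioned into $k$ tiles, so $m\ge k$. Each tile is a union of $r$ sets that each lie within one cell, so there are at most $(dk2^{8L})^r$ tiles. There are at most $k|\Sigma|^{2b}$ labels. Both can be listed by enumeration, which gives the claimed size and running time.

\paragraph{Yes instances.}
Let $\psi$ satisfy $\Phi$, and let $\varphi_i$ be its restriction to $V_i$. Select $c_{i,\varphi_i}$ for every $i\in[k]$. This represents every group $X_i$ and the voters of every private cell. In a shared cell $K_{x,i,j}$, the candidate of block $i$ takes $Y_{\psi(x)}$ and that of block $j$ takes its complement. So every voter is represented.

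\paragraph{No instances.}
Suppose that a committee $W$ has JR degree greater than $t$. We construct an assignment that violates fewer than $\gamma M$ constraints. By~\eqref{eq:degree},
\begin{equation}\label{eq:residual}
u_W(c)<q-t=rLw\qquad\text{for every candidate }c .
\end{equation}

Let $W'=W\setminus\{c^\ast\}$, and let $T_c$ be the tile of $c\in W'$. An atom is \emph{uncovered} if it lies in none of these tiles; its voters are then unrepresented. Let $e_K$ be the number of uncovered atoms in a cell $K$. If $\sum_K\lfloor e_K/L\rfloor\ge r$, then some tile $T$ consists of uncovered atoms only, and $c_T$ violates~\eqref{eq:residual}. Therefore
\begin{equation}\label{eq:leftover}
\sum_K\lfloor e_K/L\rfloor<r .
\end{equation}
Set $z_K=1$ if the tiles of two distinct members of $W'$ share at least $L$ atoms of $K$, and $z_K=0$ otherwise. Then
\[
e_K\ge|K|-\sum_{c\in W'}|T_c\cap K|+Lz_K .
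\]
The right-hand side is a multiple of $L$, so it is also a lower bound on $L\lfloor e_K/L\rfloor$. Dividing by $L$, summing over all cells, and using~\eqref{eq:leftover}, we obtain
\[
r(k-|W'|)+\sum_Kz_K<r .
\]
Consequently, $c^\ast\notin W$ and $\sum_Kz_K<r$.

Next, \eqref{eq:residual} and~\eqref{eq:wt} give $u_W(c^\ast)<(k-g)t$. The voters within a group $X_i$ have the same ballot, so at least $g+1$ of these groups are represented. Choose a set $I\subseteq[k]\setminus\{1\}$ of $g$ indices of represented groups. Since $c^\ast\notin W$, for each $i\in I$ we can fix a label $\varphi_i$ with $c_{i,\varphi_i}\in W'$.

Call a variable $x$ \emph{disputed} if there are $i<j$ in $I$ with $x\in V_i\cap V_j$ and $\varphi_i(x)\ne\varphi_j(x)$. In that case, $T(i,\varphi_i)$ and $T(j,\varphi_j)$ both contain the copy of $Y_{\varphi_i(x)}\setminus Y_{\varphi_j(x)}$ in $K=K_{x,i,j}$. By~\eqref{eq:code}, $z_K=1$. Different variables have different cells, so fewer than $r$ variables are disputed.

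Give each undisputed variable in $\bigcup_{i\in I}V_i$ the value on which the labels $\varphi_i$ agree, and give all other variables arbitrary values. A violated constraint either lies outside $\bigcup_{i\in I}B_i$ or involves a disputed variable. By (B2) and (B3), the number of violated constraints is less than $\gamma M/2+\Delta r\le\gamma M$. So $\Phi$ is not a no instance.
\end{proof}

The reduction runs in polynomial time when $a$ and $b$ are constants and $w$ and $t$ are polynomially bounded. Expanders provide block systems with constant $a$ and $b$.

\begin{fact}[Explicit expanders; see \cite{Din07}]\label{fact:expander}
There are constants $D$ and $\alpha>0$ such that, for every $M$, one can construct in time $\mathrm{poly}(M)$ a graph on $M$ vertices with maximum degree at most $D$ in which every set $S$ of at most $M/2$ vertices has at least $\alpha|S|$ neighbors outside $S$.
\end{fact}

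\begin{proposition}\label{prop:balls}
Fix $\gamma$, $\Delta$, and a rational $\xi\in(0,1)$. There is a constant $b$ such that every instance of $\GAP(\gamma,\Delta)$ with sufficiently large $M$ has a $(b,b,\lceil\xi M\rceil)$-block system with $k=M$ blocks. It can be found in polynomial time.
\end{proposition}
\begin{proof}
Identify the constraints with the vertices of the graph from Fact~\ref{fact:expander}. Let $\mu=\min\{\xi,\gamma/2\}$, and choose an integer $h\ge1$ with $(1+\alpha)^h\mu>1/2$. Any set of at least $\mu M$ vertices has more than $M/2$ vertices within distance $h$. So any two such sets are at distance at most $2h$.

Let $B_i$ be the ball of radius $2h$ around vertex $i$. Then (B1) holds with $a=b=(D+1)^{2h}$. If $|I|=\lceil\xi M\rceil$, the vertices outside $\bigcup_{i\in I}B_i$ are at distance more than $2h$ from $I$. There are thus fewer than $\mu M\le\gamma M/2$ of them, which proves (B2). Finally, (B3) and $\lceil\xi M\rceil<M$ hold for large $M$.
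\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from the problem in Fact~\ref{fact:pcp}. Instances with boundedly many constraints can be solved directly, so we may assume that $M$ is large. Apply Proposition~\ref{prop:balls} with a rational $0<\xi\le\epsilon/2$. Then $k=M$ and $g=\lceil\xi k\rceil$, while $r$ and $L$ are constants. In Proposition~\ref{prop:reduction}, take
\[
t=1\qquad\text{and}\qquad w=\Big\lfloor\frac{k-g}{rL}\Big\rfloor\ge1 .
\]
Condition~\eqref{eq:wt} holds, and the construction takes polynomial time. For large $M$, the integer $q=n/k=rLw+1\ge2$ satisfies
\[
(1-\epsilon)k\le k-g-rL<q\le k-g+1\le k .
\]
Hence $(1-\epsilon)k^2\le n\le k^2$. The two cases of Proposition~\ref{prop:reduction} are the two cases of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratios}]
Apply Theorem~\ref{thm:main} with a constant $\epsilon'>0$ such that $(1+\epsilon)(1-\epsilon')>1$. Its instances satisfy
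\[
\frac{1+\epsilon}{\sqrt n}\ge\frac{1+\epsilon}k>\frac1{(1-\epsilon')k}\ge\frac kn .
\]
So an algorithm with any of the three ratios returns a committee of degree greater than $1$ in the first case of the theorem. In the second case no such committee exists. Evaluating~\eqref{eq:degree} on the output tells the cases apart.
\end{proof}

\section{Parameterized Complexity of \MDJR/\MDEJR}\label{sec:param}
Tao et al.~\cite{TZZ} proved that solving either problem exactly is W[2]-hard with parameter $k$, and fixed-parameter tractable with the two parameters $k$ and $c_{\max}$. We now ask how much either parameter alone helps an approximation algorithm.

\subsection{Inapproximability with Parameter $k$}
ETH~\cite{IP01} asserts that, for some $\beta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\beta\nu})$. We use the following consequence.

\begin{fact}[{\cite[Theorems 1.2 and 4.1]{GLRSW}}]\label{fact:eth}
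Assume ETH. There are constants $\gamma>0$ and $\Delta$ such that, for every $\eta\in(0,1)$ and every computable $f$, no algorithm solves $\GAP(\gamma,\Delta)$ in time $f(M)\cdot|\Sigma|^{O(M^{1-\eta})}$. Here $\Sigma$ is part of the input.
\end{fact}

The cited result is stated for instances with $\kappa$ variables, $O(\kappa)$ constraints, and a constant gap, and it gives the lower bound $f(\kappa)\cdot|\Sigma|^{\kappa^{1-o(1)}}$. The form above follows by the preprocessing lemma quoted after Fact~\ref{fact:pcp}, which keeps $M=O(\kappa)$.

We can now let $r$ grow with $M$. This allows larger blocks and a much smaller $g$.

\begin{theorem}\label{thm:sqrt}
Assume ETH, and let $\epsilon\in(0,1/2)$ and $f$ be computable. No algorithm running in time $f(k)\cdot\mathrm{poly}(m,n)$ approximates \MDJR or \MDEJR with ratio $1/(k-k^{1/2+\epsilon})$ for all sufficiently large $k$.
\end{theorem}
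\begin{proof}
Decreasing $\epsilon$ strengthens the claim, so we may assume that it is rational. Let $\Phi$ be an instance of the problem in Fact~\ref{fact:eth}. We may assume that $M$ is large, since otherwise exhaustive search takes time $|\Sigma|^{O(1)}$.

By Bertrand's postulate there is a prime $P$ with $\sqrt M\le P\le4\sqrt M$. Place the constraints at distinct points of the plane $\mathbb F_P^2$. Let
\[
a=\lceil P^{1-\epsilon}\rceil,\qquad b=P,\qquad k=aP,\qquad g=\lceil32P/\gamma\rceil .
\]
Fix $a$ distinct slopes in $\mathbb F_P$. Each of the $k$ lines with one of these slopes defines a block, which consists of the constraints on that line. We have $k=\Theta(P^{2-\epsilon})=\Theta(M^{1-\epsilon/2})$ and $g=O(P)$. Since $(2-\epsilon)(1/2+\epsilon)>1$, it follows that $g\le k^{1/2+\epsilon}<k$ for large $M$.

We check Definition~\ref{def:blocks}. Each point is on $a$ of the lines, and each line has $P$ points, so (B1) holds. Condition (B3) holds because $r=8\Delta k=o(M)$. For (B2), take $g$ of the lines, and let $Z(p)$ count those passing through the point $p$. Two lines share at most one point, so
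\[
\sum_pZ(p)=gP\qquad\text{and}\qquad\sum_pZ(p)^2\le gP+g^2 .
\]
By the Cauchy--Schwarz inequality, the lines cover at least $(gP)^2/(gP+g^2)=P^2g/(g+P)$ points. The number of points that they miss is therefore at most
\[
\frac{P^3}{g+P}\le\frac{\gamma P^2}{32}\le\frac{\gamma M}2 .
\]

Apply Proposition~\ref{prop:reduction} with $t=rL$ and $w=k-g$. Then~\eqref{eq:wt} holds, and
\[
q=(k-g+1)t>(k-k^{1/2+\epsilon})\,t .
\]
If $\Phi$ is a yes instance, then $c_{\max}=q$, and an algorithm with the stated ratio returns a committee of degree greater than $t$. If $\Phi$ is a no instance, there is no such committee. Using~\eqref{eq:degree}, we can thus decide $\Phi$ in time
\[
f(k)\cdot\mathrm{poly}\big(|\Phi|,(rk|\Sigma|)^r\big)\le f'(M)\cdot|\Sigma|^{O(M^{1-\epsilon/2})}
\]
for a computable function $f'$. This contradicts Fact~\ref{fact:eth}.
\end{proof}

Both problems can be solved exactly in time $m^{O(k)}\cdot\mathrm{poly}(n)$, by checking every committee against every set of at most $k$ common candidates. Improving on $1/k$ by a constant factor requires almost the same exponent.

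\begin{theorem}\label{thm:time}
Assume ETH. Let $\epsilon>0$ and $\eta\in(0,1)$, and let $f$ be computable. No algorithm running in time $f(k)\cdot(m+n)^{O(k^{1-\eta})}$ approximates \MDJR or \MDEJR with ratio $(1+\epsilon)/k$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Let $\Phi$ be an instance of the problem in Fact~\ref{fact:eth}, with $M$ large. Choose a rational $\xi>0$ with $(1+\epsilon)(1-\xi)\ge1$, and take the block system of Proposition~\ref{prop:balls}. Apply Proposition~\ref{prop:reduction} with $t=rL$ and $w=k-g$. Here $k=M$ and $r$ is a constant, so the construction takes time $(M|\Sigma|)^{O(1)}$. Since $q=(k-g+1)t>(1-\xi)kt$, we have $(1+\epsilon)q/k>t$. As in the previous proof, the algorithm would decide $\Phi$. The total time would be $f'(M)\cdot|\Sigma|^{O(M^{1-\eta})}$ for a computable $f'$, contradicting Fact~\ref{fact:eth}.
\end{proof}

\subsection{Inapproximability with Parameter $c_{\max}$}
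The ratio $k/n$ remains optimal when $n/k$ is a fixed integer. This case does not need the PCP theorem. It suffices to use the shared voters of~\cite{TZZ}, reduced to a single voter.

\begin{proposition}\label{prop:constant}
Fix an integer $q\ge2$. For both \MDJR and \MDEJR, it is NP-hard to distinguish $c_{\max}=q$ from $c_{\max}=1$ on instances with $n=qk$.
\end{proposition}
\begin{proof}
We reduce from exact cover by $3$-sets~\cite{GJ79}: given $3\nu$ elements and a family of distinct triples, decide whether $\nu$ of the triples cover all elements. Add $p=(2q-3)\nu+1$ dummy elements that lie in no triple. Create $q-1$ voters for each element, and one more voter $v_0$. Each element has a candidate, approved by its voters and by $v_0$. Each triple has a candidate, approved by the voters of its three elements. With $k=\nu+p$, we have $n=(3\nu+p)(q-1)+1=qk$. Any two candidates have fewer than $2q$ common supporters, so there is no $2$-cohesive group.

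An exact cover, together with the candidates of the $p$ dummy elements, represents every voter. Conversely, a committee of degree at least $2$ must represent the voters of every element, because they form a $1$-cohesive group with $v_0$. This takes $p$ seats for the dummy elements. The other $\nu$ seats must cover $3\nu$ elements, so they form an exact cover. Without an exact cover we therefore have $c_{\max}\le1$, and equality follows from Proposition~\ref{prop:gjcr}.
\end{proof}

\section{Conclusion and Future Work}
Unless $\mathrm P=\mathrm{NP}$, the ratio $1/k$ for \MDJR and \MDEJR cannot be improved by any constant factor in polynomial time, and the ratio $k/n$ cannot be exceeded. Under ETH, the first statement extends to algorithms that are fixed-parameter tractable in $k$.

The lower-order term is not settled. If the ratio is written as $1/(k-x)$, then every constant $x<1$ is achievable, while $x=k^{1/2+\epsilon}$ is impossible under ETH. We do not know whether every constant $x$ is achievable for large $k$. It would also be interesting to rule out the ratio $(1+\epsilon)/k$ in time $f(k)\cdot\mathrm{poly}(m,n)$ assuming only $\mathrm{FPT}\ne\mathrm W[1]$.

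\end{document}
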